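# Homeostatic plasticity delays the transition of the quasi-potential ensemble in neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quasi-potential method describes a plastic recurrent network through the Boltzmann measure of its squared speed. Every fixed point is a ground state of this energy, which raises the question of which ones the measure selects. We study this question rigorously for tanh networks with independent Gaussian couplings, instantaneous plasticity and no regularizer, taking the large-size limit before the zero-temperature limit. Under anti-Hebbian learning of strength $\kappa>0$, the measure stays on the silent state exactly up to the gain $g_*=\sqrt{1+\kappa}$. Yet that state is unstable, and active states of vanishing speed exist, at every gain above one. The transition at $g_*$ is continuous, and we compute its amplitude. Under homeostatic learning with any nonzero set point, the transition is again delayed, and activity can appear only through a jump. Under Hebbian and feedback learning, the measure is active at every gain above one. Multiplying the measure by a local Jacobian factor removes the delay.

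## I. INTRODUCTION

Fixed points are among the few features of a high-dimensional neural flow that can be studied without following trajectories. In a random recurrent network, the silent fixed point loses stability when the synaptic gain $g$ passes one, and mean-field theory predicts chaos beyond that value [1]. Plasticity couples the synapses to the activity. The mean-field theory of the coupled system predicts that anti-Hebbian learning makes the chaos faster but leaves its onset at $g=1$ [2].

Qiu and Huang [3] proposed a static route to such transitions: treat the squared speed as an energy and study its Boltzmann measure. Du and Huang [4] extended this ensemble to Hebbian, feedback and homeostatic learning. Their replica-symmetric calculation finds a continuous transition at $g=1$ for anti-Hebbian and homeostatic learning. For the non-plastic network, Ref. [5] observes that the ensemble weights each fixed point by its inverse Jacobian determinant, and finds by replicas that the free energy reduces to equipartition. A parallel line of work counts the fixed points of non-plastic networks with the Kac–Rice formula [6–9], and Ref. [8] proves a variational formula for their expected number.

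Here we ask which states the ensemble selects once plasticity is present. Energy cannot decide, because the silent state has zero energy at every gain. The selection is made by phase-space volume, which plasticity changes. We prove that this gives the ensemble a transition of its own, at $g=\sqrt{1+\kappa}$ for anti-Hebbian strength $\kappa$, and that a nonzero homeostatic set point forces a discontinuity. These results concern typical realizations of the couplings and use no replica ansatz. The main tools are an entropy inequality for tanh and a family of trial laws whose second moment can be bounded without loss.

## II. EQUILIBRIUM THEORY OF PLASTIC NETWORKS

In this section we define the ensemble and its two phases, and then bound its partition function by a single-neuron functional.

### A. Quasi-potential under three plasticity rules

Let $\phi=\tanh$. The couplings $J^0_{ij}\sim\mathcal N(0,g^2/N)$, with $g>0$, and the feedback weights $u_i\sim\mathcal N(0,1)$ are all independent. The activity of a state $x\in\mathbb R^N$ is $q(x)=N^{-1}\sum_i\phi(x_i)^2$. Each rule of Ref. [4] adds a term $\Delta J_{ij}$ to $J^0_{ij}$, and gives a velocity of the form

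$$
V(x)=-x+J^0\phi(x)+q(x)\,[\,k\,\phi(x)+m\mathbf 1+\delta u\,].\tag{1}
$$

| Rule | $N\Delta J_{ij}$ | $(k,m,\delta)$ |
|---|---|---|
| Hebbian | $k\,\phi(x_i)\phi(x_j)$ | $(k,0,0)$ |
| Feedback | $\delta\,u_i\phi(x_j)$ | $(0,0,\delta)$ |
| Homeostatic | $-\kappa[\phi(x_i)-r]\phi(x_j)$ | $(-\kappa,\kappa r,0)$ |

Anti-Hebbian learning is the case $k=-\kappa<0$, $m=\delta=0$, that is, homeostatic learning with set point $r=0$. We keep the diagonal couplings; deleting them changes none of the theorems (Appendix A.1).

The quasi-potential is $E(x)=|V(x)|^2/2$. We set the regularizer to zero, as in the results of Ref. [4]. The Jacobian of $V$ at the origin is $-I+J^0$ for all three rules. By the circular law, the origin is therefore unstable for $g>1$ and large $N$.

### B. Silent and active phases of the canonical ensemble

At temperature $T>0$, define

$$
w(x)=(2\pi T)^{-N/2}e^{-E(x)/T},\qquad Z(A)=\int_Aw\,dx,\qquad \Phi_N=\frac1N\ln Z(\mathbb R^N).\tag{2}
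$$

The Boltzmann measure is $P_T(A)=Z(A)/Z(\mathbb R^N)$, and the free energy per neuron is $-T[\Phi_N+\frac12\ln 2\pi T]$. We write w.h.p. for "with probability tending to one as $N\to\infty$".

The ensemble is **silent** if, for every $\varepsilon>0$ and all sufficiently small $T$, $P_T(q(x)\ge\varepsilon)\to0$ in probability as $N\to\infty$. It is **active** if there is $c>0$ such that, for all sufficiently small $T$, $P_T(q(x)\le c)\to0$ in probability.

The weight of the silent state will be expressed through

$$
\Lambda(G)=\tfrac12\left(\ln G-1+G^{-1}\right),\qquad \Lambda_g=\Lambda(\max\{1,g^2\}).\tag{3}
$$

The function $\Lambda$ is nonnegative, and it increases on $[1,\infty)$.

### C. Reduction to a single neuron

Let $\gamma_s$ be the centered Gaussian density of variance $s$, and put

$$
f_q(x)=x-kq\,\phi(x)-mq,\qquad s_q=T+g^2q+\delta^2q^2 .
$$

For a probability density $\mu$ on $\mathbb R$ with finite second moment, let $S(\mu)$ be its differential entropy and $q(\mu)=\langle\phi^2\rangle_\mu$. Define

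$$
\Psi(\mu)=S(\mu)+\langle\ln\gamma_{s_q}(f_q)\rangle_\mu,\qquad q=q(\mu).\tag{4}
$$

Without plasticity and at $T=0$, this is the functional of Ref. [8] with its determinant term removed.

**Proposition 1.** For every closed interval $I\subset[0,1]$ and $\varepsilon>0$, w.h.p.

$$
\frac1N\ln Z(q(x)\in I)\le\sup_{q(\mu)\in I}\Psi(\mu)+\varepsilon .
$$

For the lower bound, fix $q\in(0,1)$ with $kq<1$, and fix $t\ge0$. We allow $t>0$ only when $m=\delta=0$. Define

$$
R(x)=f_q(x)\quad(t=0),\qquad R(x)=\operatorname{sgn}(x)\sqrt{f_q(x)^2+t\,\phi(x)^2}\quad(t>0).
$$

In both cases $R$ is smooth and $R'$ lies between two positive constants. Let $\nu_{q,t}$ be the density $\gamma_{s_q}(R)R'$, under which $R$ is Gaussian. With $D$ denoting relative entropy, every $\mu$ with $q(\mu)=q$ satisfies

$$
\Psi(\mu)=\frac{tq}{2s_q}-D(\mu\|\nu_{q,t})-\langle\ln R'\rangle_\mu .\tag{5}
$$

**Proposition 2.** Suppose that $q(\nu_{q,t})=q$. For every $\varepsilon>0$, w.h.p.

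$$
\frac1N\ln Z(|q(x)-q|\le\varepsilon)\ge\Psi(\nu_{q,t})-\varepsilon .
$$

Both propositions are proved in Appendix A. Appendix B estimates $\Psi$, and Appendix C derives the theorems below.

## III. RESULTS AND DISCUSSION

### A. Hebbian and anti-Hebbian learning

**Theorem 1.** Let $m=\delta=0$.

(a) If $k=-\kappa<0$ and $g^2\le1+\kappa$, the ensemble is silent. Moreover, for every $\varepsilon>0$ and all sufficiently small $T$, w.h.p. $|\Phi_N+\Lambda_g|\le\varepsilon$.

(b) If $k\in\mathbb R$ and $g^2>\max\{1,1-k\}$, the ensemble is active.

(c) Fix $k=-\kappa<0$ and put $\Pi=6+11\kappa+3\kappa^3$. Let $\Delta=g^2-1-\kappa$ be positive and sufficiently small, and let $T\le\Delta^9$. Then w.h.p.

$$
\Phi_N=-\Lambda(g^2)+\frac{3\Delta^2}{2\Pi}+O(\Delta^3),
$$

and all but an exponentially small part of the Boltzmann measure has

$$
q(x)=\frac{3(1+\kappa)}{\Pi}\,\Delta+O(\Delta^{3/2}).
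$$

The implied constants depend only on $\kappa$.

Thus, for every $\kappa>0$, the anti-Hebbian ensemble has a continuous transition at exactly

$$
g_*=\sqrt{1+\kappa}.\tag{6}
$$

For the value $\kappa=0.5$ used in Fig. 3 of Ref. [4], this is $g_*\approx1.22$.

Equation (5) with $t=0$ shows the mechanism. Anti-Hebbian learning steepens the response $f_q$ of each neuron, so a state of activity $q$ loses $\langle\ln(1+\kappa q\phi')\rangle$ in log-volume. For small $q$ this loss is linear in $q$. The silent state loses $\Lambda(g^2)$, which is only quadratic in $g-1$.

### B. Homeostatic learning with a nonzero set point

**Theorem 2.** Consider homeostatic learning with $\kappa>0$ and $r\ne0$, and put $g_2=\sqrt e\,(1+\kappa)$. There are $g_1\in(1,g_2)$ and $q_0>0$ with the following properties.

(a) The ensemble is silent for $g\le g_1$. If $|r|$ is small enough, depending on $\kappa$, one may take $g_1=\sqrt{1+\kappa}$.

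(b) The ensemble is active for $g\ge g_2$.

(c) For every $g\in[g_1,g_2]$ and $\varepsilon\in(0,q_0)$ there is $c>0$ such that, w.h.p., $E(x)\ge cN$ for all $x$ with $\varepsilon\le q(x)\le q_0$. For all sufficiently small $T$, the Boltzmann measure of this set tends to zero in probability.

The activity must therefore leave zero somewhere in $[g_1,g_2]$, and it can do so only by jumping over the interval $(0,q_0)$. An arbitrarily small set point destroys the continuous transition of Theorem 1. Part (c) is also a statement about the flow itself: the whole shell $\varepsilon\le q(x)\le q_0$ contains no fixed point and no slow point.

### C. Feedback learning and a corrected ensemble

For $k<1$, consider the corrected weight

$$
\tilde w(x)=w(x)\prod_{i=1}^N\bigl[1-k\,q(x)\,\phi'(x_i)\bigr],\tag{7}
$$

with partition function $\tilde Z$. For feedback learning, $\tilde w=w$. The static mean-field equation is

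$$
q=\mathcal M_T(q),\qquad \mathcal M_T(q)=\int\phi\bigl(f_q^{-1}(\xi)\bigr)^2\,\gamma_{s_q}(\xi)\,d\xi .\tag{8}
$$

**Theorem 3.** Let $k<1$ and $m,\delta\in\mathbb R$.

(a) For every $T>0$, $N^{-1}\ln\tilde Z(\mathbb R^N)\to0$ in probability. Under the corrected measure, $q(x)$ concentrates on the solution set of Eq. (8).

(b) For every $g>1$, the corrected ensemble is active. There is also $c>0$ such that $N^{-1}\inf_{q(x)\ge c}E(x)\to0$ in probability.

(c) If $k\le0$, $m=\delta=0$ and $g\le1$, the corrected ensemble is silent.

Without plasticity, part (a) gives the equipartition value found in Ref. [5]. Part (b) shows that the delay in Theorems 1 and 2 is not caused by a lack of active states of vanishing speed. They exist, but they carry too little weight. By parts (b) and (c), the correction returns the anti-Hebbian transition to $g=1$.

### D. Comparison with the replica calculation

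The zero-temperature equations of Ref. [4] retain the terms of order $1/T$ in $\ln Z$. These terms give the ground-state energy, which is zero at every gain because $E(0)=0$. The selection among ground states is made by the terms of order one.

Theorems 1 and 2 show that, once these are kept, the Boltzmann measure of Ref. [4] has no transition from silence to activity at $g=1$ under anti-Hebbian or homeostatic learning. This does not conflict with the simulations there, which follow the dynamics $\dot x=V(x)$. It means that the transition of the ensemble and the instability of the dynamics are different events.

## IV. CONCLUDING REMARKS

Plasticity changes how the quasi-potential ensemble weights its ground states. Under anti-Hebbian learning, the ensemble remains on an unstable silent state throughout $1<g\le\sqrt{1+\kappa}$. A nonzero set point makes the onset of activity discontinuous. The factor in Eq. (7) removes the delay and involves only single-neuron quantities and the activity.

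Several questions remain open. For $r\neq0$ we have bounded the location of the jump, but have neither computed it nor shown that it is unique. We have not determined the anti-Hebbian free energy far above $g_*$, or the uncorrected Hebbian ensemble for $g\le1$. Our states of vanishing speed satisfy $E=o(N)$, and we do not claim that they are exact fixed points.

## APPENDIX A: DETAILS OF THE DISORDER AVERAGE

Below, $c$ and $C$ are positive constants that do not depend on $N$ and may change from line to line. We use standard properties of entropy [10], including the Gibbs inequality

$$
\langle F\rangle_\mu-D(\mu\|\nu)\le\ln\langle e^F\rangle_\nu .\tag{A1}
$$

### 1. Preliminaries

W.h.p. $\|J^0\|\le3g$ and $|u|\le2\sqrt N$. On this event, $|V(x)+x|\le C\sqrt N$ for all $x$. Hence, for $T\le1$ and any set $A$ on which $E\ge cN$,

$$
Z(A)\le(2\pi T)^{-N/2}e^{-cN/2T}\int e^{-E/2}dx\le(2\pi T)^{-N/2}e^{CN-cN/2T},\tag{A2}
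$$

with $C$ independent of $T$.

Deleting the diagonal couplings changes $V$ by $o(\sqrt N)$, uniformly in $x$, w.h.p. This changes $w$ by a factor $e^{o(N)}$ on each ball $|x|^2\le LN$, and the exterior of the ball is negligible for large $L$. All our estimates survive such a change.

For fixed $x$, the components $V_i(x)$ are independent Gaussians with means $-f_{q(x)}(x_i)$ and variance $s_{q(x)}-T$. Therefore

$$
\mathbb E\,w(x)=\prod_i\gamma_{s_{q(x)}}\bigl(f_{q(x)}(x_i)\bigr).\tag{A3}
$$

For two states with activities $q_1,q_2$ and overlap $Q=N^{-1}\phi(x^1)\cdot\phi(x^2)$, the same calculation gives

$$
\mathbb E\,w(x^1)w(x^2)=\prod_i\gamma_\Sigma\bigl(f_{q_1}(x^1_i),f_{q_2}(x^2_i)\bigr).\tag{A4}
$$

Here $\gamma_\Sigma$ is the centered bivariate Gaussian density with variances $s_{q_1},s_{q_2}$ and covariance $g^2Q+\delta^2q_1q_2$. Its covariance matrix $\Sigma$ has eigenvalues at least $T$.

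### 2. Proof of Proposition 1

By Eq. (A3), $\mathbb EZ(|x|^2>LN)\le e^{N(C-cL)}$. We may thus restrict to $|x|^2\le LN$ with $L$ large.

Divide $I$ into $N$ intervals of length at most $1/N$, and let $A$ be one of the corresponding slices of the ball. Let $P$ be the probability density proportional to $1_A\,\mathbb Ew$, and let $\mu$ be the average of its $N$ marginals. Then $q(\mu)$ lies in the same interval, and

$$
\ln\mathbb EZ(A)=S(P)+\langle\ln\mathbb Ew\rangle_P .
$$

Subadditivity and concavity of entropy give $S(P)\le NS(\mu)$. On $A$, replacing $q(x)$ by $q(\mu)$ in Eq. (A3) changes the logarithm by $O(1)$. Thus $\ln\mathbb EZ(A)\le N\Psi(\mu)+O(1)$. Summing over the slices and applying Markov's inequality proves the claim. ∎

For $k<1$, the same proof applies to $\tilde Z$, with $\Psi$ replaced by

$$
\Psi(\mu)+\langle\ln f_q'\rangle_\mu=-D(\mu\|\nu_{q,0}).\tag{A5}
$$

### 3. Proof of Proposition 2

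Write $\nu=\nu_{q,t}$, $s=s_q$, $f=f_q$ and $\ell=\langle\ln R'\rangle_\nu$, so that $\Psi(\nu)=tq/2s-\ell$. Fix $L>\langle x^2\rangle_\nu$. For small $\zeta>0$, let $A$ be the set on which

$$
|q(x)-q|\le\zeta,\qquad\Bigl|\frac1N\sum_i\ln R'(x_i)-\ell\Bigr|\le\zeta,\qquad|x|^2\le LN .
$$

The constants in this proof may depend on $T$, but not on $\zeta$.

*First moment.*—We have $\gamma_s(f)=\nu\,e^{t\phi^2/2s}/R'$, and $\nu^{\otimes N}(A)\to1$ by the law of large numbers. Equation (A3) then gives $\mathbb EZ(A)\ge e^{N(\Psi(\nu)-C\zeta)}$.

*Second moment.*—Divide $A\times A$ into $O(1/\zeta)$ pieces, on each of which the overlap is within $2\zeta$ of a fixed $Q\in[-q,q]$. On one piece, we may replace the activities and the overlap in Eq. (A4) by $q,q,Q$, at the cost of a factor $e^{C\zeta N}$. Put $\rho=(g^2Q+\delta^2q^2)/s$, so that $|\rho|\le1-T/s$.

Introduce the planar curve $\omega(x)=(f(x),\sqrt t\,\phi(x))$, which satisfies $|\omega|=|R|$. With subscripts denoting evaluation at $x_1,x_2\in\mathbb R$,

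$$
\gamma_\Sigma(f_1,f_2)=\mathcal K(x_1,x_2)\exp\frac{t(\phi_1^2+\phi_2^2-2\rho\phi_1\phi_2)}{2s(1-\rho^2)},
$$

$$
\mathcal K(x_1,x_2)=\frac1{2\pi s\sqrt{1-\rho^2}}\exp\Bigl[-\frac{R_1^2+R_2^2-2\rho\,\omega_1\cdot\omega_2}{2s(1-\rho^2)}\Bigr].
$$

If $t>0$, then $\delta=0$ and $\rho Q=\rho^2s/g^2\ge\rho^2q$. In either case, the product over neurons of the exponential factor in the first line is at most

$$
\exp\Bigl[\frac{Nt(q-\rho Q)}{s(1-\rho^2)}+C\zeta N\Bigr]\le e^{N(tq/s+C\zeta)} .
$$

The key estimate is

$$
\iint\mathcal K(x_1,x_2)\,R'(x_1)R'(x_2)\,dx_1dx_2\le1 .\tag{A6}
$$

For $t=0$, this is the normalization of a Gaussian density. For $t>0$, the curve $\omega$ is odd and $R'$ is even. Averaging over $x_2\mapsto-x_2$ therefore replaces $\exp[\rho\,\omega_1\cdot\omega_2/(s(1-\rho^2))]$ by the hyperbolic cosine of the same argument. Since $|\omega_1\cdot\omega_2|\le|R_1R_2|$, replacing $\omega_1\cdot\omega_2$ by $R_1R_2$ can only increase the integral. Undoing the average leaves a normalized Gaussian density in $(R_1,R_2)$, which proves Eq. (A6).

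On $A\times A$ we have $1\le e^{-2N(\ell-\zeta)}\prod_iR'(x_i^1)R'(x_i^2)$. Insert this inequality, extend the integral to $\mathbb R^{2N}$, and use Eq. (A6). The result is $\mathbb EZ(A)^2\le e^{N(2\Psi(\nu)+C\zeta)}$.

*Concentration.*—The last step follows an idea of Frieze [11]. By the Paley–Zygmund inequality, the event $\mathcal B=\{Z(A)\ge\frac12\mathbb EZ(A)\}$ has probability at least $e^{-C\zeta N}$.

Regard the disorder as the standard Gaussian vector $(\sqrt NJ^0/g,u)$. If a set has Gaussian measure at least $e^{-b}$, the distance to it exceeds $\sqrt{2b}+\tau$ with probability at most $e^{-\tau^2/2}$ [12]. So w.h.p. the disorder is within $C\sqrt{\zeta N}$ of $\mathcal B$.

A displacement of this size changes $V(x)$ by at most $C\sqrt{\zeta N}$, uniformly in $x$. Since $|V|\le C\sqrt N$ on $A$ w.h.p., it changes $\ln w$ on $A$ by at most $C\sqrt\zeta\,N$. Hence w.h.p. $Z(A)\ge e^{N(\Psi(\nu)-C\sqrt\zeta)}$, and we take $\zeta$ small. ∎

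If $t=0$ and $k<1$, the correction factor in Eq. (7) equals $e^{N(\ell+O(\zeta))}$ on $A$. Under the hypothesis of Proposition 2, it follows that w.h.p.

$$
\tilde Z(|q(x)-q|\le\varepsilon)\ge e^{-\varepsilon N}.\tag{A7}
$$

## APPENDIX B: ESTIMATES OF THE SINGLE-NEURON FUNCTIONAL

In this appendix $\delta=0$ and $T\le1$. For a density $\mu$ with $q=q(\mu)$, put

$$
G=\frac{s_q}q=g^2+\frac Tq,\qquad a^2=\frac{\langle x^2\rangle}q,\qquad\sigma^2=\frac{\langle f_q^2\rangle}q,
$$

$$
H=S(\mu)-\tfrac12\ln(2\pi eq),\qquad K=\tfrac12(\sigma^2-1),
$$

with $a,\sigma\ge0$. Then $a\ge1$ and $\Lambda(G)\ge\Lambda_g$. Equation (4) becomes

$$
\Psi(\mu)=-\Lambda(G)+H-K/G .\tag{B1}
$$

### 1. Entropy inequalities

We apply the Gaussian maximum-entropy bound twice, once to $x$ and once to $\phi(x)$. The second application uses $S(\mu)=S(\text{law of }\phi)+\langle2\ln\cosh x\rangle$ and

$$
2\ln\cosh x\le2x\phi(x)-\phi(x)^2 .
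$$

This holds because the right side minus the left is even, vanishes at zero, and has derivative $2\phi'(x-\phi)\ge0$ for $x\ge0$. Using $\ln(1-z)\le-z$ to account for the means, we obtain

$$
H\le\ln a-\frac{\langle x\rangle^2}{2qa^2},\qquad H\le2\langle x\phi\rangle-q-\frac{\langle\phi\rangle^2}{2q}.\tag{B2}
$$

The Cauchy–Schwarz inequality gives $\langle x\phi\rangle\le aq$. In particular, $H\le2aq$.

**Lemma 1.** If $g\ge1$ and $q$ is sufficiently small, then $\Psi(\mu)\le-\Lambda(g^2)+C\sqrt q$. The constants are uniform in $T\le1$ and in bounded $g$.

*Proof.* We have $\sigma\ge(1-|k|q)a-|m|\sqrt q$. For $|k|q\le\frac12$, this gives $\sigma-1\ge-C\sqrt q$ and $a\le2\sigma+C$. Since $K=(\sigma-1)+\frac12(\sigma-1)^2$ and $G\ge1$,

$$
H-\frac KG\le C\sqrt q+4q(\sigma-1)-\frac{(\sigma-1)^2}{2G}\le C\sqrt q+8q^2G .
$$

Finally, $qG\le1+g^2$. ∎

**Lemma 2.** Let $k=-\kappa<0$ and $G_*=1+\kappa$. There are $c,m_0>0$, depending only on $\kappa$, such that for $|m|\le m_0$,

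$$
K-G_*H\ge c\,[(a-1)^2+q^2].\tag{B3}
$$

*Proof.* First let $m=0$, so that $K=\frac12(a^2-1)+\kappa\langle x\phi\rangle+\frac12\kappa^2q^2$. Write $G_*H=H+\kappa H$. Apply the first bound in Eq. (B2) to $H$ and the second to $\kappa H$, dropping the mean terms. This gives

$$
\begin{aligned}
K-G_*H&\ge\tfrac12(a^2-1)-\ln a-\kappa(\langle x\phi\rangle-q)+\tfrac12\kappa^2q^2\\
&\ge\tfrac12(a-1-\kappa q)^2+(a-1-\ln a).
\end{aligned}\tag{B4}
$$

If $a-1\ge2\kappa q$, the first term is at least $(a-1)^2/8$. Otherwise $a-1\le2\kappa$, and the second term is at least $c(a-1)^2$. Together with $\kappa^2q^2\le2(a-1)^2+2(a-1-\kappa q)^2$, this proves Eq. (B3) for $m=0$.

For $m\ne0$, keep the mean terms. The lower bound (B4) acquires the additional terms

$$
\Bigl[\frac{\langle x\rangle^2}{2qa^2}-m\langle x\rangle+\frac{m^2q}2\Bigr]+\kappa\Bigl[\frac{\langle\phi\rangle^2}{2q}-mq\langle\phi\rangle\Bigr]\ge-\frac{m^2}2\bigl[q(a^2-1)+\kappa q^3\bigr].
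$$

The right side is at least $-Cm^2[(a-1)^2+q^2]$, which is absorbed when $|m|$ is small. ∎

For $G\ge G_*$, Eq. (B3) and $H\le a-1$ give

$$
GH-K\le-cq^2+C(G-G_*)^2 .\tag{B5}
$$

### 2. Expansion at small activity

**Lemma 3.** Let $m=0$ and $k\in\mathbb R$, and let $G=s_q/q$ range over a compact subset of $(1,\infty)$. For all sufficiently small $q$ there is $t>0$ with $q(\nu_{q,t})=q$. Uniformly in $G$,

$$
\Psi(\nu_{q,t})=-\Lambda(G)+\Bigl(1-\frac{1-k}G\Bigr)q-Bq^2+O(q^3),\tag{B6}
$$

where

$$
B=\frac{(1-k)^2+20/3}{2G}-\frac32-\frac4{3G^2}.
$$

Moreover, $\Psi(\mu)\le\Psi(\nu_{q,t})+O(q^4)$ whenever $q(\mu)=q$.

*Proof.* Put $y=\phi(x)$, $b=1-kq$ and $p=b^2+t$. Averages refer to $\nu=\nu_{q,t}$, under which $R\sim\mathcal N(0,Gq)$. Since $|x|\le C|R|$, we have $\langle x^{2j}\rangle=O(q^j)$.

At $t=0$, $\langle y^2\rangle=Gq+O(q^2)>q$. At $t=G$, $G\langle y^2\rangle<\langle R^2\rangle=Gq$. By continuity, some $t\in(0,G)$ gives $\langle y^2\rangle=q$.

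Taylor expansion of $f_q=by+y^3/3+y^5/5+\cdots$ yields

$$
R^2=py^2+\tfrac23by^4+\tfrac{23}{45}y^6+O(qx^6+x^8),
$$

$$
R^4=p^2y^4+\tfrac43pby^6+O(x^8),\qquad R^6=p^3y^6+O(x^8),
$$

$$
\ln R'=\tfrac12\ln p+\Bigl(\frac bp-1\Bigr)y^2+\Bigl(\frac{23}{18p}-\frac7{9p^2}-\frac12\Bigr)y^4+O(qx^4+x^6).
$$

The remainder bounds hold on all of $\mathbb R$, because $R=O(|x|)$ and $\ln R'$ is bounded.

Average the first three expansions, using $\langle R^2\rangle=Gq$, $\langle R^4\rangle=3(Gq)^2$ and $\langle R^6\rangle=15(Gq)^3$. To leading order, $p=G+O(q)$, $\langle y^4\rangle=3q^2+O(q^3)$ and $\langle y^6\rangle=15q^3+O(q^4)$. Substituting back gives $p=G-2q+O(q^2)$, then $\langle y^4\rangle=3q^2-8q^3/G+O(q^4)$, and then

$$
p=G-2q+\Bigl(\frac{16}{3G}+2k-\frac{23}3\Bigr)q^2+O(q^3).
$$

The fourth expansion now gives

$$
\langle\ln R'\rangle=\tfrac12\ln G-q+\Bigl(\frac4{3G^2}-\frac32\Bigr)q^2+O(q^3).
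$$

By Eq. (5), $\Psi(\nu)=(p-b^2)/2G-\langle\ln R'\rangle$, which is Eq. (B6).

For the last claim, let $F=\ln R'-\frac12\ln p-(b/p-1)y^2$. This function is bounded and is $O(x^4)$. Since $\mu$ and $\nu$ have the same $\langle y^2\rangle$, Eqs. (5) and (A1) give

$$
\Psi(\mu)-\Psi(\nu)=-D(\mu\|\nu)-\langle F\rangle_\mu+\langle F\rangle_\nu\le\ln\langle e^{-F}\rangle_\nu+\langle F\rangle_\nu\le C\langle F^2\rangle_\nu=O(q^4).
$$

This completes the proof. ∎

### 3. Weight of the silent state

**Lemma 4.** For any $k,m,g$ and $\varepsilon>0$, and all sufficiently small $T$, w.h.p. $\Phi_N\ge-\Lambda_g-\varepsilon$.

*Proof.* Let $m=0$ first. Fix $G>\max\{1,g^2\}$ and take $q=T/(G-g^2)$, so that $s_q=Gq$. Lemma 3 and Proposition 2 give, w.h.p.,

$$
N^{-1}\ln Z(q(x)\le2q)\ge-\Lambda(G)-O(T).
$$

Now choose $G$ close to $\max\{1,g^2\}$.

For general $m$, let $V^0$ and $w^0$ denote the velocity and weight at $m=0$. For any $\zeta>0$,

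$$
|V|^2\le(1+\zeta)|V^0|^2+(1+\zeta^{-1})m^2q(x)^2N .
$$

On a set where $q(x)=O(T)$, it follows that $w_T\ge(1+\zeta)^{-N/2}e^{-O(T)N}\,w^0_{T/(1+\zeta)}$. Apply the case $m=0$, taking first $\zeta$ and then $T$ small. ∎

## APPENDIX C: PROOFS OF THE MAIN RESULTS

### 1. Hebbian and anti-Hebbian learning (Theorem 1)

*Part (a).*—Here $K\ge0$. For $G\le G_*$, Lemma 2 gives $H-K/G\le H-K/G_*\le-cq^2$. For $G\ge G_*$, we use Eq. (B5). If $q\ge\varepsilon$, then $G\le G_*+T/\varepsilon$. For small $T$, Eq. (B1) therefore gives

$$
\sup_{q(\mu)\ge\varepsilon}\Psi(\mu)\le-\Lambda_g-c\varepsilon^2 .
$$

Proposition 1 and Lemma 4 show that the ensemble is silent.

It remains to bound $\Phi_N$ from above. For $g\ge1$, Lemma 1 covers the range $q\le\varepsilon$. For $g<1$, Eq. (5) with $t=0$ gives $\Psi\le0=-\Lambda_g$, because $f_q'\ge1$.

*Part (b).*—The linear coefficient in Eq. (B6) is positive at $G=g^2$. Fix a small $q$. As $T\to0$, $G\to g^2$, so Proposition 2 gives $\Phi_N\ge-\Lambda(g^2)+c$ w.h.p., with $c$ independent of small $T$. By Lemma 1 and Proposition 1, the set $\{q(x)\le\varepsilon\}$ has exponentially small Boltzmann measure once $C\sqrt\varepsilon<c$.

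*Part (c).*—For $q\le\Delta^6$, Lemma 1 gives $\Psi\le-\Lambda(g^2)+C\Delta^3$. For $q\ge\Delta^6$, we have $0\le G-g^2\le\Delta^3$. Equation (B5) then gives $\Psi\le-\Lambda(g^2)$ when $q\ge C_1\Delta$, for a large constant $C_1$.

In the remaining range we apply Lemma 3. At $G=G_*$, its coefficient $B$ equals $B_*=\Pi/(6G_*^2)$. Thus both $\sup_{q(\mu)=q}\Psi(\mu)$ and $\Psi(\nu_{q,t})$ equal

$$
-\Lambda(g^2)+\frac{\Delta q}{G_*}-B_*q^2+O(\Delta^3)
=-\Lambda(g^2)+\frac{3\Delta^2}{2\Pi}-B_*\Bigl(q-\frac{3G_*\Delta}\Pi\Bigr)^2+O(\Delta^3).
$$

Proposition 2 at $q=3G_*\Delta/\Pi$ gives the lower bound on $\Phi_N$. Proposition 1 gives the upper bound. It also shows that activities farther than $C\Delta^{3/2}$ from this value have exponentially small measure. ∎

### 2. Feedback learning and the corrected ensemble (Theorem 3)

*Part (a).*—The function $\mathcal M_T$ is continuous on $[0,1]$ and takes values in $(0,1)$. Hence Eq. (8) has a solution in $(0,1)$, and Eq. (A7) gives the lower bound on $\tilde Z$. Pinsker's inequality gives

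$$
D(\mu\|\nu_{q,0})\ge2\,[q-\mathcal M_T(q)]^2,\qquad q=q(\mu).
$$

With Eq. (A5), this proves the upper bound and the concentration.

*Part (b).*—We have $|f_q^{-1}(\xi)|\ge|\xi+mq|/(1+|k|q)$. Shifting a centered Gaussian cannot decrease the mean of an even function that increases with the modulus of its argument. With $z$ standard normal, it follows that

$$
\mathcal M_T(q)\ge\mathbb E\,\phi\Bigl(\frac{g\sqrt q\,z}{1+|k|q}\Bigr)^2=g^2q+O(q^2).
$$

For $g>1$, all solutions of Eq. (8) are therefore at least some $2c>0$, uniformly in $T$. So the corrected ensemble is active.

Proposition 2 at such a solution, with $t=0$, gives w.h.p.

$$
N^{-1}\ln Z(q(x)\ge c)\ge-\ln(1+|k|)-\varepsilon\tag{C1}
$$

for every $T$ and $\varepsilon$. If $E\ge c'N$ held on $\{q(x)\ge c\}$ for a fixed $c'>0$, this would contradict Eq. (A2) at small $T$.

*Part (c).*—Here $|f_q^{-1}(\xi)|\le|\xi|$, so $\mathcal M_T(q)\le\mathbb E\,\phi(\sqrt{T+q}\,z)^2$. At $T=0$, the right side is less than $q$ for all $q>0$. By compactness, all solutions tend to zero as $T\to0$. ∎

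### 3. Homeostatic learning (Theorem 2)

Throughout, $k=-\kappa$ and $m=\kappa r\ne0$. We have $f_q'=1+\kappa q\phi'\ge1$ and $|x|\le|f_q(x)|+|m|$.

*Part (a).*—Let $\nu^s$ be the law of $x$ when $f_q(x)\sim\mathcal N(0,s)$. For $s\le2$, the event $|f_q|\le1$ has probability at least $c$, and on this event $f_q'\ge1+cq$. Hence

$$
\ln\langle(f_q')^{-j}\rangle_{\nu^s}\le-cq,\qquad j=1,2.\tag{C2}
$$

If $g\le1$, Eqs. (5), (A1) and (C2) give $\Psi\le-cq$. Proposition 1 and Lemma 4 then imply silence.

Now let $g>1$. Equations (B1) and (5), evaluated with $s_q$ replaced by $q$, give

$$
H-K=-D(\mu\|\nu^q)-\langle\ln f_q'\rangle_\mu .
$$

Split the relative entropy into two halves. For one half, Eqs. (A1) and (C2) give $-\frac12D-\langle\ln f_q'\rangle_\mu\le-cq$. For the other, the maximum-entropy bound gives $D\ge\frac12(\sigma^2-1-\ln\sigma^2)\ge\frac12(\sigma-1)^2$. Also $H\le2aq\le2q(\sigma+|m|)$. For $1\le G\le1+\zeta$, we conclude that

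$$
GH-K\le-cq-\tfrac14(\sigma-1)^2+2\zeta q(\sigma+|m|)\le-cq+4\zeta^2q^2+2\zeta q(1+|m|).
$$

This is at most $-cq/2$ when $\zeta$ is small. Take $g_1^2=1+\zeta/2$. For $1<g\le g_1$, $q\ge\varepsilon$ and small $T$, Eq. (B1) gives $\Psi\le-\Lambda_g-c\varepsilon$. Silence follows as before.

Suppose finally that $|m|\le m_0$. The quantity $GH-K$ is affine in $G$. It is at most $-cq^2$ at $G=1$ by the last estimate, and at $G=G_*$ by Lemma 2. The same bound therefore holds on $[1,G_*]$. Together with Eq. (B5), this proves silence for all $g^2\le1+\kappa$.

*Part (b).*—For $g\ge g_2$, we have $\Lambda(g^2)>\ln(1+\kappa)$. Compare Eq. (C1) with the bound on $Z(q(x)\le\varepsilon)$ from Lemma 1 and Proposition 1.

*Part (c).*—We use Gordon's comparison inequality [13] in the form of Ref. [14], Theorem 3(i). Let the matrix $\Gamma$ and the vectors $v,h$ have independent standard normal entries. For compact sets $\mathcal Y,\mathcal E$, a continuous function $\psi$ and any real $c$,

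$$
\Pr\Bigl[\min_{y\in\mathcal Y}\max_{e\in\mathcal E}\{e\cdot\Gamma y+\psi(y,e)\}<c\Bigr]\le2\Pr\Bigl[\min_{y\in\mathcal Y}\max_{e\in\mathcal E}\{|y|\,v\cdot e+|e|\,h\cdot y+\psi(y,e)\}\le c\Bigr].
$$

Take $y=\phi(x)$ with $\varepsilon\le q(x)\le q_0$ and $|x|^2\le LN$. Larger $x$ are covered by $|V|\ge|x|-C\sqrt N$. Let $\mathcal E$ be the unit sphere, and write $|V|=\max_e e\cdot V$.

In the rest of the proof, $\langle\cdot\rangle$ is the average over neurons and $\|\cdot\|$ is the corresponding $L^2$ norm. Put

$$
Y=\frac y{\sqrt q},\qquad\theta=m\sqrt q,\qquad n(Y)=\frac{\operatorname{artanh}(\sqrt q\,Y)}{\sqrt q}-Y+\kappa qY .
$$

Then $\|Y\|=1$ and $f_q/\sqrt q=Y+n(Y)-\theta$. The comparison process for $|V|/\sqrt N$ is

$$
\sqrt q\,\bigl[\,\|Y+n(Y)-\theta-gv\|+g\langle hY\rangle\bigr].
$$

Orthonormalizing $\mathbf 1,v,h$ changes it by $o(1)$, uniformly in $Y$, so we take these vectors to be orthonormal. Since $|\langle hY\rangle|\le1$, it suffices to prove the uniform bound

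$$
\Xi:=\|Y+n(Y)-\theta-gv\|^2-g^2\langle hY\rangle^2\ge cq-o(1).\tag{C3}
$$

The constants below are uniform over $g\in[g_1,g_2]$ and do not depend on $\varepsilon$.

Decompose $Y=c_1\mathbf 1+c_vv+c_hh+Y_\perp$ orthogonally. Eliminating $c_h^2$ through $\|Y\|=1$ gives

$$
\Xi=d^2+m^2q(1-g^{-2})+\langle n^2+2n\,(Y-gv-\theta)\rangle,\tag{C4}
$$

$$
d^2=(1-gc_v)^2+(gc_1-\theta/g)^2+g^2\|Y_\perp\|^2,\qquad d\ge0 .
$$

The set point thus contributes a positive term of order $q$. We show that the nonlinear term cannot cancel it.

Let $M=q^{-1/5}$. Write $n=\tilde n+\hat n$, where $\tilde n$ agrees with $n$ on $[-M,M]$ and is extended as a constant on each side. The function $n$ is odd, with $n'(Y)=\kappa q+qY^2/(1-qY^2)$. So $\tilde n$ is $Cq^{3/5}$-Lipschitz, and $n^2\ge\hat n^2$. The function $\hat n$ has the sign of $Y$ and vanishes for $|Y|\le M$. Therefore

$$
\hat n^2+2\hat n\,(Y-gv-\theta)\ge-(g|v|+|\theta|-M)_+^2 .
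$$

By the Gaussian tail bound, the average of the right side is at least $-Cq^2-o(1)$.

To treat $\tilde n$, put $Y_*=v/g+c_*h$, where $c_*=\pm\sqrt{1-g^{-2}}$ has the sign of $c_h$. The definition of $d$ gives

$$
|c_v-1/g|+|c_1|+\|Y_\perp\|\le C(d+|\theta|).
$$

Normalization gives the same bound for $|c_h^2-c_*^2|$. Since $|c_*|\ge\sqrt{1-g_1^{-2}}$, it follows that $\|Y-Y_*\|\le C(d+|\theta|)$. Hence

$$
\bigl|\langle\tilde n(Y)(Y-gv-\theta)\rangle-\langle\tilde n(Y_*)(Y_*-gv)\rangle\bigr|\le Cq^{3/5}(d+|\theta|).
$$

For Gaussian $v$ and $h$, the variables $Y_*$ and $Y_*-gv$ are uncorrelated and hence independent. The second average therefore tends to zero by the law of large numbers. The convergence is uniform in $q\in[\varepsilon,q_0]$ by equicontinuity.

Substituting into Eq. (C4) and minimizing over $d$, we obtain

$$
\Xi\ge m^2q(1-g_1^{-2})-Cq^{11/10}-o(1).
$$

This proves Eq. (C3) for a sufficiently small $q_0$ that does not depend on $\varepsilon$ or $g$. Thus w.h.p. $E\ge cN$ on the shell. Equation (A2) and Lemma 4 show that the shell has vanishing Boltzmann measure at small $T$. ∎
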